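# A Sharp Threshold for the Black-Box Complexity of Dynamic OneMax

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Runtime analyses for dynamic problems show how much change a particular heuristic tolerates. We determine how much change any algorithm can tolerate on the standard benchmark, counting fitness evaluations only. Let the optimum of the $n$-bit OneMax function follow Droste's 1-bit or bitwise dynamics, with $r=O(1)$ expected bit flips per evaluation. For every constant $\delta>0$, the best possible expected runtime keeps its static order $\Theta(n/\log n)$ when $r\le(\frac12-\delta)\frac{\ln\ln n}{\ln n}$, and it is superpolynomial when $r\ge(\frac12+\delta)\frac{\ln\ln n}{\ln n}$. For constant $r$ it is $\exp(n^{2r/(1+2r)+o(1)})$. The upper bounds hold for independent changes from any distribution of mean size at most $r$.

It has been suggested that the (1+1) EA finds a moving optimum by exploiting a rare phase with few changes. For rates between $\omega(1/\log n)$ and $o(1)$, we prove that no algorithm can avoid this mechanism: a hit at any other moment within polynomial time has probability $n^{-\omega(1)}$. Finally, the largest rate allowing polynomial expected runtime is $\Theta(\log(n)/n)$ for unbiased mutation-based algorithms with any population size. It is $\Theta(1/\log n)$ for comparison-based algorithms with constant population size, and crossover attains this rate.

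## KEYWORDS

Dynamic optimization; black-box complexity; crossover; runtime analysis

## 1 INTRODUCTION

Evolutionary algorithms (EAs) are often recommended for problems whose data change while they are being solved. The basic mathematical test case is the OneMax function with an optimum that performs a random walk. Droste [8, 9] showed that the (1+1) EA finds this optimum in polynomial time when it moves by $O(\log(n)/n)$ bits per iteration on average. Later work refined and generalized this result [5, 15].

These analyses do not tell us whether such a tolerance is good. The failure at higher rates could be caused by the small population, by the mutation operator, or by the problem itself. For static problems, black-box complexity [10] answers such questions. To our knowledge, no corresponding result exists for a moving optimum.

Our starting point is the method of Dang-Nhu, Dardinier, Doerr, Izacard, and Nogneng [5]. They split a run of the (1+1) EA at an *equilibrium point*, the distance from the optimum at which progress and damage cancel. From there they wait for a phase without changes. They suggest that this is also how the optimum is typically found.

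We show that this picture describes the problem itself. If the optimum moves by $r=O(1)$ bits per evaluation, the equilibrium point of the best algorithms is, up to powers of $\ln K$,
$$K=n^{2r/(1+2r)}.$$
The intuition is as follows. Locating one of $k$ wrong bits requires about $\ln(n/k)$ units of information, while an evaluation supplies about $\frac12\ln k$. Demand and supply agree when $r\ln(n/k)=\frac12\ln k$, that is, at $k=K$. Getting from there to the optimum takes time roughly exponential in $K$. The problem therefore becomes intractable when $K$ passes $\ln n$.

Together with two results on restricted algorithms, we obtain the following limits for Droste's 1-bit and bitwise dynamics.

| Class of algorithms | Largest $r$ allowing polynomial expected runtime |
|---|---|
| Unbiased mutation only, any population size | $\Theta(\log(n)/n)$ |
| Comparison-based, constant population size | $\Theta(1/\log n)$ |
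| Unrestricted | $(\frac12+o(1))\ln\ln(n)/\ln(n)$ |

Thus the tolerance of the (1+1) EA has the best order possible with unbiased mutation. Crossover improves it by a factor of order $n/\log^2n$ and comes within $O(\log\log n)$ of the absolute limit.

*Organization of the paper:* Section 2 treats unrestricted algorithms, and Section 3 treats mutation and crossover. Each begins with the earlier work and a summary of the results, and continues with precise statements and proofs.

## 2 UNRESTRICTED ALGORITHMS

An unrestricted algorithm may evaluate any search point and do any computation between evaluations. The optimum keeps moving while the evaluations are made.

### 2.1 Previous Work and Our Results

*2.1.1 Previous Work.* The analyses in [5, 8, 9, 15] concern the (1+1) EA. We use the model of [5], in which the optimum is changed by independent masks from an arbitrary distribution. Waiting for an undisturbed phase was also used independently by Sudholt [19]. Like Dang, Jansen, and Lehre [4], we let time advance with each evaluation. Tracking a changing object by queries has also been studied for other problems, such as sorting [1].

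Static OneMax is a coin-weighing problem of complexity $\Theta(n/\log n)$, as shown by Erdős and Rényi [11]. Our upper bound uses their idea of random queries followed by a union bound over wrong hypotheses. For $k$ hidden bits in the static setting, the rate of $\frac12\ln k$ per query is attained by Bshouty [2].

Our lower bound uses the exponentiated gradient method of Kivinen and Warmuth [14], whose short analysis we repeat. Counting adaptive answer sequences through online prediction is related to the sequential covers of learning theory [18].

*2.1.2 Our Results.* Let $L=\ln K$, and suppose that $r=O(1)$ and that $K$ exceeds a sufficiently large constant. If each change flips $b$ random bits, the optimal expected runtime lies between
$$\tfrac18\exp\!\big(\Omega(K/(bL^3))\big)\quad\text{and}\quad O(n/\log n)+O(KL^8\log n)\exp\!\big(O(KL^8/b)\big).$$
The same holds with $b=1$ for the bitwise dynamics (Theorems 4 and 8). The upper bound depends only on the two parameters used in [5], namely the expected number of flips per step and the probability of a change. Corollary 9 derives the sharp threshold, and Theorem 10 shows that quiet phases are necessary.

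A polylogarithmic factor in $K$ remains between the two exponents. Our algorithm decodes by exhaustive search, so we make no claim about its computation time.

### 2.2 Upper Bounds for Dynamic OneMax Functions

*2.2.1 The Dynamic Model.* We write $H$ for the Hamming distance and $|x|$ for the number of ones in $x$. Let $D$ be a distribution on $\{0,1\}^n$. The initial optimum $z_0$ is uniformly random, and $z_t=z_{t-1}\oplus m_t$ with independent masks $m_t\sim D$. Put $E_D=E[|m_1|]$ and $p_D=\Pr[m_1\ne0]$.

In step $t\ge1$, the algorithm chooses $x_t$ from its random bits and the earlier answers, and learns the *cost* $H(x_t,z_t)$. Its runtime is $T=\min\{t\ge1: x_t=z_t\}$. The *black-box complexity* is the infimum of $E[T]$ over all algorithms.

Our lower bounds concern the following *standard dynamics*, for which $E_D=r$.

- In the *$b$-bit dynamics*, a uniformly random set of $b$ bits is flipped with probability $r/b\le 1$. Otherwise nothing changes.
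- In the *bitwise dynamics*, each bit is flipped independently with probability $r/n$. Here we put $b=1$.

The two cases with $b=1$ are *Droste's dynamics*.

We fix a constant $R\ge1$ and always assume $0<r\le R$. Implicit constants may depend on $R$. With $K=n^{2r/(1+2r)}$ and $L=\ln K$, we have
$$\ln(n/K)=\frac{L}{2r},\qquad \frac L2\le r\ln n\le 2RL.\tag{1}$$
Throughout Section 2 we assume $K\ge K_0$ for a sufficiently large constant $K_0=K_0(R)$. Then $n\ge K$ is large as well.

We use $\binom nd\ge(n/d)^d$, and the bound $V(\rho)\le(n+1)^\rho$ for the size of a Hamming ball of radius $\rho$. Choosing signs and absolute values separately gives
$$\Big|\Big\{c\in\mathbb Z^w:\sum_j|c_j|\le A\Big\}\Big|\le2^w\binom{\lfloor A\rfloor+w}{w}\le\big(2e(1+A/w)\big)^w.\tag{2}$$

*2.2.2 Reaching the Equilibrium Point.* Until the end of Section 2.2, $D$ is any distribution with $E_D\le r$.

A static decoder cannot be used directly, because successive answers refer to different optima. Accounting for every intervening flip would cost about as much information as the answers contain. We therefore probe only a small random block. Few flips fall inside it, and the others affect each answer only through a slowly changing integer.

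Put
$$\varepsilon=1/L,\qquad \beta=\lceil n/L^2\rceil/n\in[L^{-2},2L^{-2}],\qquad k^*=KL^7.$$
Suppose the current search point $x$ was just evaluated, at time $t$, with cost $k>k^*$. Define
$$a=(1+\varepsilon)\beta k,\qquad \ell=\left\lceil\frac{2a\ln(en/k)}{\ln(k/L^6)}\right\rceil,\qquad G=\beta r\ell/\varepsilon.$$
A *repair round* consists of three steps and uses $\ell+1$ evaluations.

1. Choose a uniformly random set $S$ of $\beta n$ positions. For $j=1,\dots,\ell$, choose $v_j\in\{0,1\}^S$ independently and uniformly, extend it by zeros, and evaluate $x\oplus v_j$. Call the answer $A_j$.
2. A *hypothesis* is a sequence $(h_j,d_j)_{j=0}^{\ell}$ in $\{0,1\}^S\times\mathbb Z$ with
$$d_0=k,\quad |h_0|\le a,\quad\sum_{j=1}^{\ell}H(h_j,h_{j-1})\le G,\quad\sum_{j=1}^{\ell}|d_j-d_{j-1}|\le r\ell/\varepsilon.$$
It is *consistent* if $A_j=d_j+|v_j|-2\langle h_j,v_j\rangle$ for all $j\ge1$. If a consistent hypothesis exists, take one and replace $x$ by $x\oplus h_0$.
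3. Evaluate $x$, and call the answer $k'$.

**Lemma 1.** *For every history up to time $t$ with $k>k^*$, we have $r(\ell+1)\le(1-19\varepsilon)\beta k$ and*
$$E[k-k']\ge(1-18\varepsilon)\beta k-r(\ell+1)\ge\varepsilon\beta k.$$

*Proof.* Since $k>KL^7$, we have $\ln(en/k)\le\ln(n/K)=L/(2r)$ and $\ln(k/L^6)\ge L+\ln L$. For large $K$, this gives
$$r(\ell+1)\le2r+\frac{1+\varepsilon}{1+\varepsilon\ln L}\,\beta k\le(1-19\varepsilon)\beta k.$$
In particular, $G\le2\varepsilon\beta k$. The definition of $\ell$ also gives $4\le\ell\le n$.

Let $x$ be the point at the start of the round. Let $h_j^*$ be the restriction of $x\oplus z_{t+j}$ to $S$, and let $d_j^*=H(x,z_{t+j})$. This *true sequence* satisfies the consistency equations. Each of the following events fails with probability at most $\varepsilon$.

- $\big||h_0^*|-\beta k\big|\le\varepsilon\beta k$. Indeed, $|h_0^*|$ is hypergeometric with mean $\beta k$ and variance at most $\beta k$, so Chebyshev's inequality bounds the failure probability by $1/(\varepsilon^2\beta k)\le\varepsilon$.
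- The next $\ell$ masks contain at most $r\ell/\varepsilon$ flips. This follows from Markov's inequality.
- At most $G$ of their flips lie in $S$. This also follows from Markov's inequality, since $S$ is independent of the masks.

Fix $S$ and the masks so that all three events hold. The true sequence is then a consistent hypothesis, and the $v_j$ are still independent and uniform.

Call a hypothesis *bad* if $H(h_0,h_0^*)\ge5\varepsilon\beta k$. A bad hypothesis satisfies, for every $j$,
$$N_j:=H(h_j,h_j^*)\ge5\varepsilon\beta k-2G\ge\varepsilon\beta k\ge k/L^3.$$
Consistency in step $j$ prescribes the value of $\langle h_j-h_j^*,v_j\rangle$. This is a shifted $\mathrm{Bin}(N_j,\frac12)$ variable, whose point probabilities are at most $N_j^{-1/2}$. So a fixed bad hypothesis is consistent with probability at most $(k/L^3)^{-\ell/2}$.

We now count the hypotheses. The number of choices for $h_0$ is
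$$\sum_{i\le a}\binom{\beta n}{i}\le\Big(\frac nk\Big)^a\Big(1+\frac kn\Big)^{\beta n}\le\Big(\frac{en}k\Big)^a\le(k/L^6)^{\ell/2}.$$
The other $h_j$ are determined by at most $G$ pairs of a time and a position. By (1), this gives at most $(\ell\beta n+1)^G\le n^{2G}\le e^{8R\ell}$ choices. By (2), there are at most $(2e(1+rL))^\ell\le(4eRL)^\ell$ choices for the $d_j$. Hence a consistent bad hypothesis exists with probability at most
$$\big(4eR\,e^{8R}L^{-1/2}\big)^\ell\le L^{-\ell/4}\le\varepsilon.$$

With probability at least $1-4\varepsilon$, the new search point therefore has distance
$$k-|h_0^*|+H(h_0,h_0^*)\le k-(1-6\varepsilon)\beta k$$
from $z_t$. In every case this distance is at most $k+2\beta k$. Its expectation is thus at most $k-(1-18\varepsilon)\beta k$. The movement of the optimum during the round adds at most $r(\ell+1)$ in expectation. ∎

Far from the equilibrium point, the rounds are as efficient as static coin weighing, up to a constant factor.

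**Lemma 2.** *Starting from observed cost $k$, repair rounds reach an observed cost of at most $k^*$ within an expected number of at most $\min\{2k\ln n,\,O(n/\log n)\}$ evaluations.*

*Proof.* By Lemma 1 and (1), every round satisfies $(\ell+1)/E[k-k']\le L/r\le2\ln n$.

Let $\gamma=1-1/(100R)$. For $k\ge n^\gamma$, we have $\ln(k/L^6)\ge\frac12\ln n$ and $\ln(en/k)\le\ln(n)/(50R)$. Hence
$$\ell+1\le5\beta k\,\frac{\ln(en/k)}{\ln n}\le\frac{\beta k}{10R},$$
and Lemma 1 gives $E[k-k']\ge\beta k/2$.

Thus every round satisfies $\ell+1\le\varphi(k)E[k-k']$, where
$$\varphi(y)=\begin{cases}2\ln n&\text{for }0\le y<n^\gamma,\\ 10\ln(en/y)/\ln n&\text{for }n^\gamma\le y\le n.\end{cases}$$
Since $\varphi$ is non-increasing, $\Phi(k)=\int_0^k\varphi(y)\,dy$ is concave, and
$$E[\Phi(k')]\le\Phi(k)-\varphi(k)E[k-k']\le\Phi(k)-(\ell+1).$$
Summing over the rounds and using $\Phi\ge0$ bounds the expected number of evaluations by $\Phi(k)$. Finally, $\Phi(k)\le2k\ln n$ and $\Phi(n)\le2n^\gamma\ln n+20n/\ln n$. ∎

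*2.2.3 From the Equilibrium Point to the Optimum in a Quiet Phase.* We remove the remaining errors by binary search. The search is written with a crossover operator because we reuse it in Section 3.

**Algorithm 1** One bisection round from $x$

```
y := complement of x
while H(x,y) ≥ 2 do
    split the positions where x and y differ at random into
        sets S', S'' whose sizes differ by at most one
    evaluate y'  := x with the bits in S' flipped
    evaluate y'' := x with the bits in S'' flipped
    y := a point among y', y'' with smallest observed cost
x := y
evaluate x
```

**Lemma 3.** *A bisection round uses at most $B=2\lceil\log_2n\rceil+1$ evaluations and changes exactly one bit of $x$. If $x$ is not optimal and the optimum does not move during the round, then this bit was wrong.*

*Proof.* Each iteration halves $H(x,y)$ up to rounding, which gives the first claim. For the second, we show that $x$ and $y$ always differ in some wrong bit of $x$. This holds initially. If both $S'$ and $S''$ contain a wrong bit, either choice preserves it. If only $S'$ does and $x$ has cost $k$, then $y'$ has cost at most $k+|S'|-2$. This is less than the cost $k+|S''|$ of $y''$, so $y'$ is selected. The remaining case is symmetric. ∎

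*2.2.4 Upper Bound on the Expected Runtime.* Following the scheme of [5], we alternate between returning to the equilibrium point and trying to finish. Since $p_D\le E_D$, the choice $b=1$ is always admissible in the next theorem.

**Theorem 4.** *Let $r\le R$, $K\ge K_0$, and $b\ge1$. There is an algorithm, depending only on $n$, $r$, and $b$, such that for every $z_0$ and every $D$ with $E_D\le r$ and $p_D\le r/b$,*
$$E[T]\le O(n/\log n)+O(KL^8\log n)\exp\!\big(O(KL^8/b)\big).$$

*Proof.* Evaluate an arbitrary point $x$. Whenever its last observed cost $k$ exceeds $k^*$, perform a repair round. Whenever $1\le k\le k^*$, make an *attempt*, defined as follows.

If $r/b\le\frac12$, perform $k$ bisection rounds. By Lemma 3, the optimum is evaluated if it does not move during the next $kB$ steps. By (1), this has probability at least
$$(1-r/b)^{k^*B}\ge\exp(-2rk^*B/b)=\exp(-O(KL^8/b)).$$
The expected cost after the attempt is at most $2k^*+rk^*B=O(k^*L)$.

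If $r/b>\frac12$, evaluate a uniformly random point within distance $k^*+2r$ of $x$, and then evaluate $x$ again. The next mask has at most $2r$ ones with probability at least $\frac12$, so the attempt succeeds with probability at least $\frac12(n+1)^{-(k^*+2r)}$. Here $b\le2R$ and $\ln n\le2L$, so this is again $\exp(-O(KL^8/b))$. The expected cost afterwards is at most $k^*+2r$.

By Lemma 2, the part of the run before the first attempt takes $O(n/\log n)$ expected evaluations. Given any history at the start of an attempt, the attempt and the repair rounds after it take $O(k^*L\log n)$ expected evaluations. The expected number of attempts started is at most $\exp(O(KL^8/b))$. Summing over the attempts proves the claim. ∎

### 2.3 Lower Bounds for Dynamic OneMax Functions

From now on the dynamics is standard. We fix a time $t$ and study the *window* of the last $w$ masks $m_{t-w+1},\dots,m_t$. Put
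$$\mu=rw,\qquad F=\sum_{s=t-w+1}^t|m_s|,\qquad\Delta=H(z_{t-w},z_t).$$
The uniform distribution is stationary for the optimum. If $t<w$, we may therefore start the process earlier and let the algorithm make dummy queries at times $s\le0$, whose answers it ignores.

*2.3.1 How Far the Optimum Moves.* In a short window, few flips cancel.

**Lemma 5.** *Let $0<\varepsilon\le1/6$.*

*(i) Given $\Delta$, the string $z_{t-w}\oplus z_t$ is uniform among the strings with $\Delta$ ones.*

*(ii) For every possible value $k\ge1$ of $F$, $\ \Pr[\Delta\le(1-2\varepsilon)k\mid F=k]\le(ek/(\varepsilon n))^{\varepsilon k}$.*

*(iii) If $\mu\le\varepsilon n/20$, then $(1-3\varepsilon)\mu\le\Delta\le F\le2\mu$ with probability at least $1-3e^{-\varepsilon^2\mu/(2b)}$.*

*Proof.* Part (i) follows from invariance under permutations of the positions.

For (ii), fix the sizes of the masks and reveal the positions of each mask in random order. Each position is uniform among those not yet used by its mask. It therefore repeats an earlier position of the window with conditional probability at most $k/n$. So the number $J$ of repetitions is dominated by a binomial variable of mean at most $k^2/n$. Since $\Delta\ge k-2J$, the claim follows from the binomial tail bound $\Pr[X\ge y]\le(eE[X]/y)^y$ with $y=\varepsilon k$.

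For (iii), $F/b$ is binomial with mean $\mu/b$. By Chernoff bounds, each of the events $F<(1-\varepsilon)\mu$ and $F>2\mu$ has probability at most $e^{-\varepsilon^2\mu/(2b)}$. For the other values of $F$, the bound in (ii) is at most $e^{-\varepsilon\mu/2}$. ∎

*2.3.2 How Much an Algorithm Can Learn.* With at most $k$ flips in the window, an answer can take up to $2k+1$ values. Using this count would lose a factor of two in the threshold. We show that, on average over the window, the answers can be predicted much more accurately, even when the queries are adaptive.

**Lemma 6.** *Fix the random bits of an algorithm and the optima up to time $t-w$, and let $k\ge1$. As the masks of the window range over all sequences with $F\le k$, the point $x_t$ takes at most*
$$Q(w,k)=\Big(2e\big(1+k\sqrt{8\ln(3nw)/w}\,\big)\Big)^w$$
*values.*

*Proof.* Shift time so that the window is $1,\dots,w$. It suffices to count the possible sequences of answers.

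Describe a flip by a triple $(s,i,\sigma)$, where $s$ is its time, $i$ its position, and $\sigma=z_{s,i}-z_{s-1,i}\in\{-1,1\}$. Let $I$ consist of all $2nw$ triples and an extra element $\bot$. Let $u$ be the probability vector on $I$ with mass $1/k$ on each flip that occurs and the remaining mass on $\bot$. Define $g_j\in[-1,1]^I$ by
$$g_j(\bot)=0,\qquad g_j(s,i,\sigma)=\sigma(1-2x_{j,i})\,\mathbf 1[s\le j].$$
Since $H(x,z)=|x|+\sum_i(1-2x_i)z_i$, we have
$$a_j:=H(x_j,z_j)-H(x_j,z_0)=k\langle u,g_j\rangle.$$

We predict $a_j$ by the method of [14]. Let $\pi_1$ be uniform on $I$, and put
$$\hat a_j=k\langle\pi_j,g_j\rangle,\qquad\eta_j=\frac{a_j-\hat a_j}k,\qquad\pi_{j+1}(\iota)=\frac{\pi_j(\iota)e^{\eta_jg_j(\iota)}}{\langle\pi_j,e^{\eta_jg_j}\rangle}.$$
Hoeffding's lemma gives $\ln\langle\pi_j,e^{\eta_jg_j}\rangle\le\eta_j\langle\pi_j,g_j\rangle+\eta_j^2/2$. The relative entropy therefore satisfies
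$$\mathrm{KL}(u\|\pi_j)-\mathrm{KL}(u\|\pi_{j+1})\ge\eta_j\langle u-\pi_j,g_j\rangle-\eta_j^2/2=\eta_j^2/2.$$
It is non-negative and starts at a value of at most $\ln|I|$. Hence $\sum_j\eta_j^2\le2\ln(3nw)$.

Round $\hat a_j$ to a nearest integer by a fixed rule, and let $c_j$ be $a_j$ minus this integer. Since $a_j$ is an integer, $|c_j|\le2|a_j-\hat a_j|$. The Cauchy–Schwarz inequality yields
$$\sum_j|c_j|\le k\sqrt{8w\ln(3nw)}.$$
The answers before step $j$ determine $x_j$ and $\hat a_j$. Together with $c_j$, they determine the $j$-th answer. So $(c_1,\dots,c_w)$ determines all answers, and (2) completes the proof. ∎

The lemma also holds if step $j$ may query an earlier instance $z_{i_j}$ with $i_j\le j$, as permitted in [4]. One replaces $\mathbf 1[s\le j]$ by $\mathbf 1[s\le i_j]$, and notes that answers about instances before the window are already determined. Theorems 8 and 10 below hold in that model too.

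**Lemma 7.** *Let $d$ be an integer, $1\le d\le k\le n/2$, and $\rho\ge0$. Every algorithm satisfies*
$$\Pr[H(x_t,z_t)\le\rho\text{ and }d\le\Delta\le F\le k]\le Q(w,k)\,V(\rho)\Big/\binom nd.$$

*Proof.* Condition as in Lemma 6. The event implies that $z_t$ lies in a fixed set of size at most $Q(w,k)V(\rho)$. Given any value $\Delta\in[d,k]$, Lemma 5(i) shows that $z_t$ is uniform on at least $\binom nd$ points. ∎

*2.3.3 The Threshold.* We choose a window in which somewhat fewer than $K$ flips are expected. The optimum can then reach far more points than the algorithm can.

**Theorem 8.** *There is a constant $c=c(R)>0$ such that, for every standard dynamics with $r\le R$ and $K\ge K_0$, every algorithm, and every $t\ge1$,*
$$\Pr\big[H(x_t,z_t)\le cK/L^2\big]\le4\exp\!\big(-cK/(bL^3)\big).$$
*In particular, $E[T]\ge\frac18\exp(cK/(bL^3))$.*

*Proof.* Let $\delta\le1/40$ be a small positive constant depending only on $R$, chosen before $K_0$. Put $\varepsilon=1/L$ and $w=\lceil\delta K/(rL)\rceil$. Then
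$$\delta K/L\le\mu\le2\delta K/L\le\varepsilon n/20.$$
We apply Lemma 7 with $d=\lceil(1-3\varepsilon)\mu\rceil$, $k=2\mu$, and $\rho=\varepsilon\mu$. Since $d\le K$, (1) gives
$$\ln\binom nd\ge(1-3\varepsilon)\,rw\,\frac L{2r}=\frac{w(L-3)}2,\qquad\ln V(\rho)\le2\varepsilon rw\ln n\le4Rw.$$
Also by (1), $w\le n^2$, and so
$$\frac{8k^2\ln(3nw)}w\le128\,\mu r\ln n\le512R\delta K.$$
Thus $Q(w,k)\le(131\sqrt{R\delta K})^w$. The factor $K^{w/2}=e^{wL/2}$ cancels, leaving
$$Q(w,k)V(\rho)\Big/\binom nd\le\big(131\sqrt{R\delta}\,e^{4R+3/2}\big)^w\le e^{-Rw}\le e^{-\mu}$$
for sufficiently small $\delta$. Adding the failure probability from Lemma 5(iii) proves the first claim with $c=\delta/2$.

If every step hits the optimum with probability at most $q$, then $E[T]\ge\sum_{t\ge0}\max\{0,1-tq\}\ge1/(2q)$. This gives the second claim. ∎

The static counting bound also remains valid. Given the masks and the random bits, $z_t$ is uniform and $x_t$ takes at most $(n+1)^{t-1}$ values. Hence
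$$\Pr[x_t=z_t]\le(n+1)^{t-1}2^{-n},\tag{3}$$
which gives $E[T]=\Omega(n/\log n)$ for every dynamics.

**Corollary 9.** *Let $\delta>0$ be constant. For Droste's dynamics, the black-box complexity of dynamic OneMax is*

*(i) $\Theta(n/\log n)$ if $r\le(\frac12-\delta)\frac{\ln\ln n}{\ln n}$;*

*(ii) $n^{\omega(1)}$ if $(\frac12+\delta)\frac{\ln\ln n}{\ln n}\le r\le R$;*

*(iii) $\exp(n^{2r/(1+2r)+o(1)})$ if $r>0$ is constant.*

*For the $b$-bit dynamics with constant $r$ and $b=\lceil n^\alpha\rceil$, where $0<\alpha<1$ is constant, it is $\Theta(n/\log n)$ if $\alpha>\frac{2r}{1+2r}$, and $\exp(n^{2r/(1+2r)-\alpha+o(1)})$ if $\alpha<\frac{2r}{1+2r}$.*

*Proof.* For (i), apply Theorem 4 with $b=1$ and with $(\frac12-\delta)\frac{\ln\ln n}{\ln n}$ as the bound on $E_D$. For this bound, $K$ tends to infinity and is at most $(\ln n)^{1-2\delta}$, so the second term is $n^{o(1)}$. The lower bound is (3).

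In (ii), $K\ge(\ln n)^{1+\delta}$ for large $n$. Thus $K/L^3=\omega(\ln n)$, and Theorem 8 applies. The other claims follow by substitution in Theorems 4 and 8, together with (3). ∎

For example, if one random bit of the optimum flips at every evaluation, the complexity is $\exp(n^{2/3+o(1)})$.

*2.3.4 Quiet Phases Are Necessary.* The dominant term in the proof of Theorem 8 was the probability that the window is atypical. When $r$ is small, a hit after a window with a typical number of flips is much less likely still.

**Theorem 10.** *Consider Droste's dynamics with $r=\omega(1/\log n)$ and $r=o(1)$. Fix constants $0<\theta<\theta'<1$, and let $w=\lceil K^\theta/r\rceil$. Call a time $t$ quiet if its window satisfies $F<\theta'rw$. A given time is quiet with probability $e^{-\Omega(K^\theta)}=o(1)$. However, uniformly over all algorithms and all $t$,*
$$\Pr[x_t=z_t\text{ and }t\text{ is not quiet}]\le n^{-\Omega(K^\theta)}.$$
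*Hence the probability of hitting the optimum at a non-quiet time within polynomially many evaluations is $n^{-\omega(1)}$.*

*Proof.* The assumptions give $K\to\infty$ and $L=(2+o(1))r\ln n$. They also give $\mu=(1+o(1))K^\theta$ and $w=n^{o(1)}$. The first claim is a Chernoff bound.

Choose a constant $0<\varepsilon\le1/6$ with $\theta/\theta'\le1-4\varepsilon$. Consider an integer $k\in[\theta'\mu,n^\varepsilon]$, and let $d=\lceil(1-2\varepsilon)k\rceil$. For large $n$, Lemma 5(ii) gives $\Pr[F=k,\ \Delta<d]\le n^{-\varepsilon k/2}$. Moreover,
$$\ln\binom nd\ge(1-2\varepsilon)(1-\varepsilon)k\ln n\ge(1-3\varepsilon)k\ln n.$$
We have $k\sqrt{8\ln(3nw)/w}=(k/\mu)\,O(\sqrt{\mu L})$. Using $\ln(1+yy')\le y+\ln(1+y')$ for $y,y'\ge0$, we obtain, uniformly in $k$,
$$\ln Q(w,k)\le w\Big(\frac k\mu+\Big(\frac\theta2+o(1)\Big)L\Big)=\frac kr+(\theta+o(1))\mu\ln n\le(1-4\varepsilon+o(1))k\ln n.$$
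Lemma 7 with $\rho=0$ now shows that $\Pr[x_t=z_t,\ F=k]\le2n^{-\varepsilon k/2}$. The sum over $k$ is $n^{-\Omega(\mu)}$. Finally, $\Pr[F>n^\varepsilon]\le(e\mu/n^\varepsilon)^{n^\varepsilon}\le n^{-\Omega(\mu)}$. ∎

The constant $\theta'$ can be arbitrarily small. By (3), hits before time $w$ are negligible, so the extension to negative times plays no role here. Between $\omega(1/\log n)$ and the rate in Corollary 9(i), the optimum can thus be found in $O(n/\log n)$ expected evaluations. Yet in polynomial time it is found essentially only after a phase with a small fraction of the usual number of changes. In this range, the mechanism suggested in [5] applies to every algorithm.

## 3 EVOLUTIONARY ALGORITHMS

The algorithm of Theorem 4 uses exact fitness values and elaborate decoding. We now ask how much of its tolerance remains with the usual evolutionary operators. We consider Droste's dynamics with $r\le R$ and large $n$, and no longer assume $K\ge K_0$.

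### 3.1 Previous Work and Our Results

*3.1.1 Previous Work.* Chen et al. [3] proved that time-dependent mutation rates do not save the (1+1) EA on OneMax under bitwise dynamics with $r=\omega(\log(n)/n)$. Populations can be essential for tracking a moving Hamming ball [4]. Crossover helps on dynamic linear functions [17], where the weights change but the optimum stays fixed; see [13] for recent work on that model.

For static problems, Lehre and Witt [16] proved an $\Omega(n\log n)$ bound for unary unbiased algorithms. We borrow their measure of progress. Binary search through variation operators is known from static black-box complexity [7], and Algorithm 1 uses Eshelman's half-uniform crossover with two offspring [12].

*3.1.2 Our Results.* All unbiased mutation-based algorithms need $\Omega(e^{crn})$ expected evaluations, for a constant $c>0$ (Theorem 11). Repeated crossover finds the optimum in $O(n\log n)$ expected evaluations up to a rate of order $1/\log n$. This order is best possible when each evaluation reveals only a constant number of bits (Theorem 12).

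### 3.2 Mutation-Based Algorithms

A *mutation-based algorithm* chooses $x_1$ uniformly at random. In each later step $t$, it selects an earlier search point and a number $\rho\in\{0,\dots,n\}$, and flips a uniformly random set of $\rho$ bits. Every unary unbiased operator is a mixture of these operations [6].

We let the selection depend on all earlier search points and on $z_1,\dots,z_{t-1}$. This covers arbitrary populations, selection rules, and parameter control. It also covers free re-evaluations on past instances, and any fitness function of the form $f(x\oplus z_t)$ with optimum $z_t$.

Stored points do not help because the optimum has moved away from all of them. Mutation is then too slow to close the gap.

**Theorem 11.** *There is a constant $c=c(R)>0$ such that every mutation-based algorithm has $E[T]=\Omega(e^{crn})$ under Droste's dynamics with $r\le R$.*

*Proof.* Fix $t$. Use the window length $w=\lfloor n/(120R)\rfloor$, and let $k=\lceil\mu/4\rceil\le n/8$. By Lemma 5(iii) with $\varepsilon=1/6$, we have $\mu/2\le\Delta\le2\mu$ except with probability $3e^{-\mu/72}$.

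Call $x_s$ *old* if $s\le\max\{1,t-w\}$. The old points and $z_{t-w}$ are jointly independent of the masks in the window. For $j\le n/4$ we have $\binom n{j-1}\le\frac13\binom nj$. Given $\Delta=d\in[\mu/2,2\mu]$, the probability that $z_t$ is within distance $k-1$ of an old point or its complement is therefore at most
$$2t\,V(k-1)\Big/\binom nd\le3t\cdot3^{-\mu/4}.$$

Now condition on the whole trajectory of the optimum and on the run up to the last old point, and suppose that this event did not occur. The later mutations are still uniformly random. Let $M_s$ be the minimum of $k$ and of all numbers $H(x_{s'},z_t)$ and $n-H(x_{s'},z_t)$ with $s'\le s$. At the last old point, $M_s=k$.

For fixed $\rho$, let $P(h,j)$ be the probability that a parent at distance $h$ from $z_t$ has its offspring at distance $j$. Counting pairs of points at distance $\rho$ gives $\binom nhP(h,j)=\binom njP(j,h)$. If $M_s=M$, every available parent has $M\le h\le n-M$. For $1\le i\le M$ and $j\in\{M-i,\ n-M+i\}$, it follows that
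$$P(h,j)\le\binom n{M-i}\Big/\binom nM\le(2k/n)^i.$$
Thus, given the run so far,
$$E\big[2^{M_s-M_{s+1}}\big]\le1+2\sum_{i\ge1}(4k/n)^i\le1+16k/n.$$
At most $w$ steps follow the last old point. By Markov's inequality,
$$\Pr[M_t=0]\le2^{-k}e^{16kw/n}\le e^{-k/2}\le e^{-\mu/8}.$$

Adding the three bounds gives $\Pr[x_t=z_t]\le7te^{-\mu/72}$. Hence $\Pr[T\le t]\le7t^2e^{-\mu/72}$, and $E[T]=\Omega(e^{\mu/144})$. ∎

For $r\le\frac12$, Theorem 5 of [5] with phase length $n$ shows that the parent of the (1+1) EA becomes optimal within $n^{O(1)}e^{O(rn)}$ expected iterations, from any starting point. The next offspring is a copy of it with probability at least $1/4$, so the same bound holds for our $T$. The largest rate tolerated by mutation-based algorithms is therefore $\Theta(\log(n)/n)$.

### 3.3 Algorithms with Crossover

The *bisection GA* evaluates a random point and then repeats Algorithm 1. It uses only complementation, half-uniform crossover, and comparisons between two offspring.

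An algorithm has *$q$-valued feedback* if, instead of the cost, it receives one of $q$ symbols in each step. The symbol may be any function of its random bits and of the points and costs so far. An algorithm that only ranks each new cost among at most $N$ stored costs has $q\le2N+1$. This is what we mean by comparison-based with population size $N$. Its variation operators may be arbitrary.

**Theorem 12.** *Let $B=2\lceil\log_2n\rceil+1$.*

*(i) For every $D$ with $E_D\le1/(6B)$, the bisection GA has $E[T]\le1+2nB=O(n\log n)$.*

*(ii) Let $q\ge2$ be constant. Under Droste's dynamics with $8\ln(q)/\ln(n)\le r\le R$, every algorithm with $q$-valued feedback has $E[T]\ge e^{\Omega(\sqrt n)}$.*

*Proof.* (i) Let $k\ge1$ and $k'$ be the observed costs of $x$ before and after a round. Let $F$ count the flips in the $B$ steps from the start of the round. By Lemma 3, $k'=k-1$ if $F=0$, and $k'\le k+1+F$ in every case. Hence $k'\le k-1+3F$, which gives $E[k']\le k-\frac12$. By additive drift, cost zero is observed after at most $2n$ rounds in expectation.

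(ii) Let $w=\lfloor\sqrt n/(2r)\rfloor$ and $d=\lceil\mu/2\rceil\le\sqrt n$. Given the random bits and the optima before the window, $x_t$ takes at most $q^w$ values. So Lemma 7 holds with $q^w$ in place of $Q(w,k)$. The assumption on $r$ gives $q^w\le n^{\mu/8}$, while $\binom nd\ge n^{\mu/4}$. Together with Lemma 5(iii) for $\varepsilon=1/6$, this yields
$$\Pr[x_t=z_t]\le n^{-\mu/8}+3e^{-\mu/72}=e^{-\Omega(\sqrt n)}$$
for every $t$. The bound on $E[T]$ follows as in Theorem 8. ∎

At the rate $r=1/(6B)$, the bisection GA thus needs $O(n\log n)$ expected evaluations, whereas every mutation-based algorithm needs $e^{\Omega(n/\log n)}$.
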